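\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\stm}[2]{\par\medskip\noindent\textbf{#1}\ \ \emph{#2:}\ }
\newcommand{\prf}[1]{\par\medskip\noindent Proof of #1:\ }

\title{Multirate Clipping for Single-query Nonconvex Optimization\\ with Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When gradient noise has only a finite moment of order $\alpha\in(1,2)$, finding an $\varepsilon$-stationary point of a smooth nonconvex function takes order $\varepsilon^{-(3\alpha-2)/(\alpha-1)}$ stochastic gradients. Faster methods exist if the stochastic gradients are mean-squared smooth, but they evaluate each sample at two points. We determine what can be achieved when every sample is used once. The optimal number of queries is of order $\varepsilon^{-\max\{4,\,\alpha/(\alpha-1)\}}$, up to logarithms at $\alpha=4/3$. For $\alpha>4/3$ heavy tails thus cost no more than Gaussian noise, and for $\alpha<4/3$ the entire optimization costs no more than estimating one gradient. No symmetry of the noise is assumed. The upper bound is dimension-free. It comes from splitting gradients into layers by magnitude and updating the rarer layers less often. The lower bound holds for all randomized algorithms in constant dimension. More generally, we obtain the dependence on all problem parameters for samples that are smooth in any moment $q\in(1,\infty]$, and for additive noise with an unknown asymmetric law.
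\end{abstract}

\section{Introduction}
\label{s1}

Stochastic gradients in machine learning are often poorly described by a finite variance \citep{Simsekli19, Zhang20}. A standard alternative is to bound a moment of order $\alpha\in(1,2)$. The number of queries needed to reach a gradient of norm $\varepsilon$ then grows from $\varepsilon^{-4}$ \citep{Ghadimi13, Arjevani23} to $\varepsilon^{-(3\alpha-2)/(\alpha-1)}$ \citep{Zhang20}. This is the cost of estimating a heavy-tailed mean anew at each of $\varepsilon^{-2}$ descent steps. Two kinds of structure in the noise have been used to lower it. One is symmetry \citep{Puchkin24, Armacki25}. The other is smoothness of the individual samples, which has been exploited by variance reduction \citep{Liu23, Fradin25}. Variance reduction needs the same random seed at two query points, and this is not available when the noise comes from a measurement, a communication channel, or an environment that cannot be reset. \cite{Arjevani23} asked, for finite variance, whether smooth samples are of any use with a single query per seed. We settle this question for heavy tails. First, we show that smooth samples give a polynomial improvement for every $\alpha<2$. Second, we prove that our rate is optimal. Third, we obtain the optimal rate for additive noise without symmetry. Fourth, we improve the known rate with two queries per seed when the samples are almost surely smooth.

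To state the result, let $\Delta$ bound the initial gap, $\sigma$ the noise in $L^\alpha$, and $L$ the Lipschitz constant of the stochastic gradient in $L^q$. We write
\begin{equation}
\label{e0}
T=\frac{\Delta L}{\varepsilon^2},\qquad S=\frac{\sigma}{\varepsilon},\qquad M=S^{\alpha/(\alpha-1)} .
\end{equation}
Here $T$ is the number of steps of gradient descent, while $S^2$ and $M$ are the costs of estimating one gradient under finite variance and under heavy tails. The known single-query bound is $TM$. We prove that the complexity is of order
\begin{equation}
\label{e1}
M+T\big(S^2+M^{1/q}\big).
\end{equation}
Our upper and lower bounds agree up to constants, except on the curve $\alpha(2-1/q)=2$, where a factor $\log^3(2S)$ separates them. The reason for the improvement is that the part of the mean carried by rare events is expensive to estimate but changes slowly with the query point.

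Section \ref{s2} defines the oracle and reviews earlier bounds. Section \ref{s3} presents the algorithm, and Section \ref{s4} proves its optimality. Section \ref{s5} works out examples, and Section \ref{s6} treats two queries per seed. The longer proofs are in the Appendix.

\section{Previous work on heavy-tailed stochastic optimization}
\label{s2}

We first fix the model. The Euclidean norm is $|\cdot|$, and $\|Y\|_p=(\E|Y|^p)^{1/p}$, with the essential supremum for $p=\infty$. Throughout, $\alpha\in(1,2]$ and $q\in(1,\infty]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and $q$ and may change between occurrences.

\stm{Definition 1}{Heavy-tailed oracles with $q$-smooth samples} `An instance consists of a differentiable $f:\R^d\to\R$ with $f(0)-\inf f\le\Delta$, a random seed $\omega$, and a measurable map $g$ such that $\E g(x,\omega)=\nabla f(x)$ and, for all $x,x'$,
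\begin{align}
\|g(x,\omega)-\nabla f(x)\|_\alpha&\le\sigma, \label{e2}\\
\|g(x,\omega)-g(x',\omega)\|_q&\le L|x-x'|. \label{e3}
\end{align}
The noise is additive if $g(x,\omega)-\nabla f(x)$ does not depend on $x$.'
\medskip

The case $q=2$ is mean-squared smoothness, and $q=\infty$ covers almost surely smooth samples. By Jensen's inequality, Eq.\,\ref{e3} makes $\nabla f$ an $L$-Lipschitz map.

\stm{Definition 2}{Single-query complexity} `An algorithm knows $d,\alpha,q,\Delta,L,\sigma,\varepsilon$. It chooses query points adaptively, possibly at random, and for each point $x$ it receives $g(x,\omega)$ with a new independent seed. The complexity $N^*$ is the least $N$ such that, in every dimension, some algorithm with $N$ queries returns $\hat x$ with $\E|\nabla f(\hat x)|\le\varepsilon$ on all instances.'
\medskip

We always assume that $S\ge1$ and $T\ge8$.

For $\alpha=2$, stochastic gradient descent needs $O(TS^2)$ queries \citep{Ghadimi13}. \cite{Arjevani23} proved that this is optimal when only $f$ is smooth. They also proved that, with $q=2$ and two queries per seed, the rate $\varepsilon^{-3}$ of \cite{Fang18} is optimal.

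For $\alpha<2$ and without Eq.\,\ref{e3}, the optimal order is $TM$. It is attained by clipping or by normalization \citep{Zhang20, Cutkosky21, Hubler25, Liu25}. With two queries per seed, \cite{Liu23} obtained $\tilde O(\varepsilon^{-(2\alpha-1)/(\alpha-1)})$ for almost surely smooth samples, and \cite{Fradin25} gave upper and lower bounds of order $M+TM^{1/q}$ for $q\le2$. Compared with the latter, Eq.\,\ref{e1} says that giving up shared seeds adds only the finite-variance term $TS^2$.

A separate line of work restricts the shape of the noise. For symmetric noise, medians and other odd nonlinearities recover finite-variance rates \citep{Puchkin24, Armacki25}. \cite{Armacki25} extended this to asymmetric noise by symmetrizing against a reference point at which an exact gradient is supplied. When that gradient has to be estimated, their bound does not improve on $TM$. We know of no earlier single-query method that improves on $TM$ under Definition 1.

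\section{Multirate clipping}
\label{s3}

We use normalized descent, analyzed as in \cite{Cutkosky21}. Write $\mathrm u(v)=v/|v|$, with $\mathrm u(0)=0$. For all vectors $v,m$,
\begin{equation}
\label{e4}
\langle v,\mathrm u(m)\rangle\ge |m|-|m-v|\ge |v|-2|m-v| .
\end{equation}
Set $h=\varepsilon/104$ and $T'=\lceil\Delta L/h^2\rceil$. Given estimates $m_t$ of $\nabla f(x_t)$, take
\[
x_0=0,\qquad x_{t+1}=x_t-\frac hL\,\mathrm u(m_t),
\]
and let $\hat x$ be uniform on $x_0,\dots,x_{T'-1}$. By smoothness and Eq.\,\ref{e4}, step $t$ lowers $f$ by at least $(h/L)\big(|\nabla f(x_t)|-2|m_t-\nabla f(x_t)|-h/2\big)$. Summing over $t$ gives
\begin{equation}
\label{e5}
\E|\nabla f(\hat x)|\le\tfrac32h+2\max_{t<T'}\E|m_t-\nabla f(x_t)| .
\end{equation}
It therefore suffices to estimate every gradient with mean error at most $51h$.

Since $\nabla f$ may be large, we need a baseline from which to measure the size of a sample. The baseline can be crude, but it must move slowly. Using one new query each time, we set
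\[
\beta_0=g(x_0,\omega_{-1}),\qquad \beta_{t+1}=\beta_t+2h\,\mathrm u\big(g(x_t,\omega_t)-\beta_t\big).
\]
For the analysis, let $\omega$ be a seed independent of the whole run, and put $Y_t=g(x_t,\omega)-\beta_t$. The same $\omega$ appears in every $Y_t$, and the algorithm never observes these variables. We write $\E_\omega$ for the expectation over $\omega$ alone. All other expectations and norms include the run.

\stm{Proposition 1}{Accuracy and speed of the baseline} `Let $\bar\sigma=28\sigma$. For all $s\le t$, we have $\|Y_t\|_\alpha\le\bar\sigma$ and $\|Y_t-Y_s\|_q\le3h(t-s)$.'

\prf{Proposition 1} See Appendix.
\medskip

We next split a sample by magnitude. Let $\Pi_\tau$ be the projection on the ball of radius $\tau$ around the origin. With $\tau_j=2^j\bar\sigma$, define the layers
\begin{equation}
\label{e6}
\chi_0=\Pi_{\tau_0},\qquad \chi_j=\Pi_{\tau_j}-\Pi_{\tau_{j-1}}\quad(j\ge1).
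\end{equation}
Each $\chi_j$ is $2$-Lipschitz and bounded by $\tau_j$. For $j\ge1$ it vanishes on the ball of radius $\tau_{j-1}$. Telescoping sums with a separate budget for each term are familiar from multilevel Monte Carlo \citep{Giles08}, and dyadic splitting by magnitude from quantum mean estimation \citep{Montanaro15}. What we use here is that the layer means $\mu_{j,t}=\E_\omega\chi_j(Y_t)$ evolve on different time scales.

\stm{Proposition 2}{Variance and drift of a layer} `For $j\ge0$ and $s\le t$,
\[
\E|\chi_j(Y_t)|^2\le4\bar\sigma^2\,2^{(2-\alpha)j},\qquad
\E|\mu_{j,t}-\mu_{j,s}|\le48h(t-s)\,2^{-\alpha(1-1/q)j}.\text{'}
\]

\prf{Proposition 2} By Proposition 1 and Markov's inequality, $\chi_j(Y_t)\neq0$ with probability at most $4\cdot2^{-\alpha j}$. This gives the first bound. Let $\mathcal B$ be the event that $\chi_j(Y_t)$ or $\chi_j(Y_s)$ is nonzero. Then
\begin{equation}
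\label{e7}
|\chi_j(Y_t)-\chi_j(Y_s)|\le2|Y_t-Y_s|\,\ind_{\mathcal B},\qquad \Pr(\mathcal B)\le8\cdot2^{-\alpha j}.
\end{equation}
By H\"older's inequality the mean of the left side is at most $6h(t-s)\Pr(\mathcal B)^{1-1/q}$, which gives the second bound. $\ \Box$
\medskip

The estimator follows these two bounds. Let $J=\lceil\log_2(\bar\sigma/h)/(\alpha-1)\rceil$, and take positive weights $w_0,\dots,w_J$ with sum one. Define the batch sizes and periods
\begin{equation}
\label{e8}
n_j=\Big\lceil\frac{\bar\sigma^2}{h^2}\,\frac{2^{(2-\alpha)j}}{w_j}\Big\rceil,\qquad
W_j=\big\lceil w_j\,2^{\alpha(1-1/q)j}\big\rceil .
\end{equation}
Whenever $W_j$ divides $t$, including at $t=0$, we refresh layer $j$. That is, we make $n_j$ new queries at $x_t$ and let $\hat\mu_{j,t}$ be the average of $\chi_j(g-\beta_t)$ over their answers $g$. At all other times $\hat\mu_{j,t}=\hat\mu_{j,t-1}$. The gradient estimate is
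\[
m_t=\beta_t+\sum_{j=0}^J\hat\mu_{j,t}.
\]
We call the resulting method multirate clipping.

\stm{Theorem 1}{Upper bound with single queries} `If $\alpha(2-1/q)\ne2$, then
\[
N^*\le C\big(M+TS^2+TM^{1/q}\big).
\]
If $\alpha(2-1/q)=2$, then $N^*\le C\big(M+TS^2\log^3(2S)\big)$.'

\prf{Theorem 1} For $\alpha=2$ this follows from the bound $O(TS^2)$ for stochastic gradient descent \citep{Ghadimi13}. Let $\alpha<2$. Fix $t$, and let $s_j\le t$ be the last refresh time of layer $j$. Since $\nabla f(x_t)=\beta_t+\E_\omega Y_t$,
\begin{equation}
\label{e9}
m_t-\nabla f(x_t)=\sum_j(\hat\mu_{j,s_j}-\mu_{j,s_j})+\sum_j(\mu_{j,s_j}-\mu_{j,t})+\E_\omega\big[\Pi_{\tau_J}Y_t-Y_t\big].
\end{equation}
The terms of the first sum come from different batches, and each is centered given all earlier draws. They are therefore orthogonal. By Proposition 2 their second moments are at most $4h^2w_j$, so the first sum has mean norm at most $2h$. Since $t-s_j\le W_j-1\le w_j2^{\alpha(1-1/q)j}$, the second sum has mean norm at most $48h$. The last term has mean norm at most
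\[
\E\big[|Y_t|\ind\{|Y_t|>\tau_J\}\big]\le\bar\sigma^\alpha\tau_J^{1-\alpha}=\bar\sigma2^{-(\alpha-1)J}\le h .
\]
The total is $51h$, and Eq.\,\ref{e5} gives $\E|\nabla f(\hat x)|\le\varepsilon$.

We now count queries. The baseline uses at most $T'+1$, and layer $j$ uses at most $n_j(1+T'/W_j)$. With $\theta=2-\alpha(2-1/q)$, the total is at most
\begin{equation}
\label{e10}
CT+CS^2\sum_{j=0}^J\frac{2^{(2-\alpha)j}}{w_j}+CTS^2\sum_{j=0}^J\frac{2^{\theta j}}{w_j^2}.
\end{equation}
If $\theta\ne0$, put $\kappa=\min\{2-\alpha,|\theta|\}/4$ and take $w_j$ proportional to $2^{-\kappa j}+2^{-\kappa(J-j)}$. The normalizing sum is at most $C$. Comparison with geometric series bounds the two sums in Eq.\,\ref{e10} by $C2^{(2-\alpha)J}$ and $C(1+2^{\theta J})$. As $2^J$ is of order $S^{1/(\alpha-1)}$, the quantities $S^22^{(2-\alpha)J}$ and $S^22^{\theta J}$ are of order $M$ and $M^{1/q}$, respectively.

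If $\theta=0$, put $\kappa=(2-\alpha)/4$ and take $w_j$ proportional to $(J+1)^{-1}+2^{-\kappa(J-j)}$. The first sum is bounded as before, and the second by $C(J+1)^3$. $\ \Box$
\medskip

Eq.\,\ref{e10} explains the three terms. The term $M$ is paid once, to initialize the top layer. Afterwards the cost per step is dominated by the bottom layer if $\theta<0$ and by the top layer if $\theta>0$. The common seed $\omega$ enters the proof only as a coupling of two laws. Hence Theorem 1 remains true if Eq.\,\ref{e3} is replaced by the weaker condition that the laws of the answers at $x$ and $x'$ are within $q$-Wasserstein distance $L|x-x'|$.

\section{Optimality of multirate clipping}
\label{s4}

The standard lower bounds use a chain with one new direction for each descent step, and they concentrate the noise on the next undiscovered direction \citep{Carmon20, Arjevani23}. Additive noise cannot follow the query in this way, so it would have to be shared among all directions of the chain. We avoid this loss by working in constant dimension.

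Hidden paths have long been used for lower bounds in low dimension \citep{Vavasis93, Bubeck20, Hollender23}. Two recent preprints show that, with exact oracles, gradient descent is optimal in every dimension $d\ge7$ \citep{Pre1}, and up to logarithms for $d\ge6$ \citep{Pre2}. For noisy oracles we need a quantitative bound on what a query can reveal, and we give a self-contained construction that provides it.

\subsection{A random objective in constant dimension}

\stm{Proposition 3}{An objective with many separate checkpoints} `Let $A\ge0$ and $d=\lceil20A\rceil+29$. There are constants $c_A,C_A>0$ with the following property. For every $U\ge2$ there is a random smooth $F:\R^d\to\R$ such that $\nabla F$ is $C_A$-Lipschitz and $F(0)-\inf F\le C_AU$. There is also a set $I$ with $|I|\ge U/8$, and for each $i\in I$ a $\sigma$-field $\mathcal F_i$, an $\mathcal F_i$-measurable vector field $G_i$, and a deterministic function $\psi_i\ge0$, such that for all $x$
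\begin{align*}
&\mathrm{i)}\ \ \textstyle\sum_{i\in I}\psi_i(x)\le C_A;\\
&\mathrm{ii)}\ \ \E\big[(1+|\nabla F(x)|+|G_i(x)|)^A\,\ind\{\nabla F(x)\ne G_i(x)\}\,\big|\,\mathcal F_i\big]\le\psi_i(x);\\
&\mathrm{iii)}\ \ \Pr\big(|\nabla F(x)|<c_A\,\big|\,\mathcal F_i\big)\le1/100.\text{'}
\end{align*}

\prf{Proposition 3} See Appendix.
\medskip

The function has a winding valley, and $\mathcal F_i$ describes this valley up to checkpoint $i$. The field $G_i$ predicts the gradient from that information. By iii), the information does not suffice to find a stationary point. By ii), the prediction can be refuted only by queries with substantial total weight $\psi_i$. By i), each query has a bounded weight to distribute among all checkpoints. The costs of the checkpoints consequently add up. To state this, let $\Hel(P,Q)=1-\int\sqrt{dP\,dQ}$, which is at most the total variation distance.

\stm{Proposition 4}{From one gradient to the whole descent} `Let $F$ be as in Proposition 3. Let $(P_\mu)_{\mu\in\R^d}$ be a probability kernel such that, for some $n>0$ and all $\mu,\nu$,
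\begin{equation}
\label{e11}
\Hel(P_\mu,P_\nu)\le(1+|\mu|+|\nu|)^A/n .
\end{equation}
Suppose that each query $x$ is answered by an independent draw from $P_{\nabla F(x)}$. There is $c'_A>0$, depending only on $A$, such that every algorithm with at most $c'_AUn$ queries has $|\nabla F(\hat x)|\ge c_A$ with probability at least $1/2$.'

\prf{Proposition 4} See Appendix.

\subsection{The lower bound}

\stm{Theorem 2}{Lower bound with single queries} `We have $N^*\ge c\,(M+TS^2+TM^{1/q})$. Instances in a dimension depending only on $\alpha$ suffice. The bound $c\,(M+TS^2)$ holds already for additive noise.'

\prf{Theorem 2} We prove the three terms separately. Instances can be padded with coordinates on which $f$ does not depend and $g$ vanishes, so their dimensions need not agree.

\emph{The term $M$.} Let $d=1$, let $\omega$ be uniform on $[0,1]$, and put $p=\min\{1,(8/S)^{\alpha/(\alpha-1)}\}$. Take
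\[
f_\pm(x)=\tfrac L2x^2\mp4\varepsilon x,\qquad g_\pm(x,\omega)=Lx\mp4\varepsilon\,\ind\{\omega\le p\}/p .
\]
The gap is $8\varepsilon^2/L\le\Delta$. The noise is additive. It vanishes if $p=1$, and otherwise its $L^\alpha$ norm is at most $8\varepsilon p^{1/\alpha-1}=\sigma$. With at most $1/(2p)$ seeds, all seeds exceed $p$ with probability at least $1/2$. On that event the output is the same for both signs. Since $|f_+'(x)|+|f_-'(x)|\ge8\varepsilon$ for every $x$, one of the signs has $\E|f_\pm'(\hat x)|\ge2\varepsilon$. Hence $N^*\ge1/(2p)\ge cM$.

\emph{Scaling.} For the other terms, let $\lambda=4\varepsilon/c_A$ and, for some $\ell>0$, take
\[
f(x)=\frac{\lambda^2}{\ell}F\Big(\frac{\ell x}{\lambda}\Big),\qquad U=\frac{\Delta\ell}{C_A\lambda^2}.
\]
The gap of $f$ is at most $\Delta$. Its gradient is $\lambda\mu(x)$, where $\mu(x)=\nabla F(\ell x/\lambda)$, and it is $C_A\ell$-Lipschitz. If $U\ge2$ and Eq.\,\ref{e11} holds, Proposition 4 shows that $c_A'Un$ queries leave $\E|\nabla f(\hat x)|\ge2\varepsilon$ for some realization of $F$.

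\emph{The term $TS^2$.} Take $A=2$, $\ell=L/C_A$, and $g(x,\omega)=\lambda\mu(x)+\omega$ with $\omega\sim\mathcal N(0,\sigma^2I_d/d)$. This noise is additive and satisfies Definition 1 for all $\alpha$ and $q$. Here $\Hel(P_\mu,P_\nu)\le d\lambda^2|\mu-\nu|^2/(8\sigma^2)$, so Eq.\,\ref{e11} holds with $n=cS^2$. Also, $U$ is of order $T$. If $U\ge2$ we obtain $N^*\ge cTS^2$. Otherwise $TS^2\le CS^2\le CM$, and the first bound applies.

\emph{The term $TM^{1/q}$.} Take $A=2\alpha/(\alpha-1)$, $p=\min\{1,(4\lambda/\sigma)^{\alpha/(\alpha-1)}\}$, and $p_j=\min\{1,2^{Aj}p\}$. Then $1/p$ is of order $M$. Let $\chi_j$ be the layers of Eq.\,\ref{e6} with $\tau_j=2^j$, and let $\omega$ be uniform on $[0,1]$. We use a layered form of the Bernoulli oracle of \cite{Arjevani23}:
\[
g(x,\omega)=\lambda\sum_{j\ge0}\chi_j(\mu(x))\frac{\ind\{\omega\le p_j\}}{p_j}
=\lambda\mu(x)+\lambda\sum_{j:\,p_j<1}\chi_j(\mu(x))\,\xi_j,
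\]
where $\xi_j=\ind\{\omega\le p_j\}/p_j-1$. Each $\xi_j$ is centered and has $\|\xi_j\|_r\le2p_j^{1/r-1}$ for $r\ge1$. The noise vanishes if $p=1$. Otherwise its $L^\alpha$ norm is at most
\[
2\lambda p^{1/\alpha-1}\sum_{j\ge0}2^j2^{-2j}=4\lambda p^{1/\alpha-1}=\sigma .
\]
Since the layers are $2$-Lipschitz and $q>1$,
\[
\|g(x,\omega)-g(x',\omega)\|_q\le\Big(1+4\sum_{j:\,p_j<1}p_j^{1/q-1}\Big)C_A\ell|x-x'|\le Cp^{1/q-1}\ell|x-x'| .
\]
Thus Eq.\,\ref{e3} holds with $\ell=cLp^{1-1/q}$, and $U$ is of order $Tp^{1-1/q}$. The layer $\chi_j(\mu)$ is nonzero only if $2^j\le\max\{1,2|\mu|\}$. Hence the answers for $\mu$ and $\nu$ are both zero, except with probability at most $2^Ap(1+|\mu|+|\nu|)^A$. This gives Eq.\,\ref{e11} with $n=2^{-A}/p$. If $U\ge2$ we obtain $N^*\ge cTp^{-1/q}\ge cTM^{1/q}$. Otherwise $TM^{1/q}\le CM$, and the first bound applies. $\ \Box$
\medskip

Theorems 1 and 2 together establish Eq.\,\ref{e1}. At $\alpha=2$ the formula reduces to the rate of stochastic gradient descent, and the gain from smooth samples appears only for $\alpha<2$. Two cases deserve a separate statement.

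\stm{Corollary 1}{Additive noise and mean-squared smoothness} `For additive noise with $L$-Lipschitz $\nabla f$, and also for $q=\infty$, the single-query complexity is of order
\[
\frac{\Delta L\sigma^2}{\varepsilon^4}+\Big(\frac\sigma\varepsilon\Big)^{\alpha/(\alpha-1)} .
\]
For $q\ge2$ and fixed $\Delta,L,\sigma$, it is of order $\varepsilon^{-\max\{4,\,\alpha/(\alpha-1)\}}$ as $\varepsilon\to0$, up to a factor $\log^3(1/\varepsilon)$ if $(\alpha,q)=(4/3,2)$.'

\prf{Corollary 1} Additive noise satisfies Eq.\,\ref{e3} with $q=\infty$, where $M^{1/q}=1$ and $2\alpha\neq2$. For $q\ge2$ we have $2TM^{1/q}\le T^2+M$. On the exceptional curve with $q>2$ we have $\alpha<4/3$, so $M$ also absorbs the term with the logarithm. $\ \Box$

\section{Examples}
\label{s5}

We illustrate the role of $q$ with three oracles. Table \ref{t1} collects the corresponding exponents.

The first oracle is $g(x,\omega)=\nabla f(x)+\omega$, as for a gradient sent through a channel with impulsive noise. The law of $\omega$ is unknown and may be skewed. Clipping is then biased, and the bias cannot be identified without sampling the tail. By Corollary 1 the cost of doing so is added to the finite-variance cost, instead of being paid at every step.

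The second oracle has heavy-tailed labels. Let $\omega=(v,y)$ with $|v|\le1$ and $\E|y|^\alpha<\infty$, and consider the loss $\Phi(\langle v,x\rangle)-y\langle v,x\rangle+R(x)$. Suppose that $\Phi'$ is bounded and Lipschitz, that the possibly nonconvex regularizer $R$ has a Lipschitz gradient, and that the expected loss is bounded below. The noise depends on $x$ and has no symmetry. However, the label cancels in differences of gradients, so $q=\infty$ and the additive-noise rate applies.

In the third oracle the heavy tail is multiplicative. Let $g(x,\omega)=\nabla f(x)+\Gamma(x)\omega$, where the matrix $\Gamma(x)$ is bounded and Lipschitz and $\omega$ is centered with a finite moment of order $\alpha$. In general Eq.\,\ref{e3} now holds only for $q\le\alpha$. Theorem 1 with $q=\alpha$ gives the exponent $\max\{4,(2\alpha-1)/(\alpha-1)\}$. The finite-variance rate is still reached for all $\alpha>3/2$.

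\begin{table}[h]
\caption{Optimal exponent of $1/\varepsilon$ with single queries, for fixed $\Delta,L,\sigma$. The first column of exponents is the known one. A star marks the cases in which the upper bound has an extra factor $\log^3(1/\varepsilon)$.}
\label{t1}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & only $f$ smooth & $q=\alpha$ & $q=2$ & $q=\infty$ or additive\\
\hline\hline
$2$ & $4$ & $4$ & $4$ & $4$\\
$5/3$ & $4.5$ & $4$ & $4$ & $4$\\
$3/2$ & $5$ & $4^*$ & $4$ & $4$\\
$4/3$ & $6$ & $5$ & $4^*$ & $4$\\
$6/5$ & $8$ & $7$ & $6$ & $6$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Two queries per seed}
\label{s6}

The layers are also useful when a seed can be evaluated at two points. We can then apply the recursive estimator of \cite{Fang18} to each layer, with its own restart period.

\stm{Proposition 5}{Multirate clipping with variance reduction} `Let $\alpha<2$, $q\ge2$, and $q\ne\alpha/(\alpha-1)$. With two queries per seed, $C(M+TS+TM^{1/q})$ queries suffice for $\E|\nabla f(\hat x)|\le\varepsilon$.'

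\prf{Proposition 5} Keep $n_j$ as in Eq.\,\ref{e8}. Put $b=\lceil S+M^{1/q}\rceil$ and $W_j=\lceil bw_j^22^{\alpha(1-2/q)j}\rceil$. At each $t\ge1$, draw $b$ new seeds $\omega'$ and query both $x_t$ and $x_{t-1}$. To every layer that is not being refreshed, add the average over these seeds of
\[
\chi_j\big(g(x_t,\omega')-\beta_t\big)-\chi_j\big(g(x_{t-1},\omega')-\beta_{t-1}\big).
\]
The drift of layer $j$ in Eq.\,\ref{e9} is replaced by a sum of at most $W_j-1$ martingale differences. By Eq.\,\ref{e7} and H\"older's inequality, each has second moment at most $288h^22^{-\alpha(1-2/q)j}/b$. Their sum has mean norm at most $17hw_j$, so the error bound $51h$ still holds. With $\theta'=2-2\alpha(1-1/q)\ne0$, the number of queries is at most
\[
CTb+CS^2\sum_j\frac{2^{(2-\alpha)j}}{w_j}+\frac{CTS^2}{b}\sum_j\frac{2^{\theta'j}}{w_j^3}.
\]
Choose the weights as in Theorem 1, with $\theta'$ in place of $\theta$. Since $3\kappa<|\theta'|$ and $S^22^{\theta'J}$ is of order $M^{2/q}$, this is at most $C\big(Tb+M+T(S^2+M^{2/q})/b\big)$. $\ \Box$
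\medskip

For almost surely smooth samples the exponent is $\max\{3,\alpha/(\alpha-1)\}$. For $4/3<\alpha<2$ this is smaller than both two-query exponents reviewed in Section \ref{s2}. It is optimal for $\alpha\le3/2$, because the proof of the term $M$ in Theorem 2 counts seeds and so applies to shared seeds as well. We do not prove a matching two-query lower bound for $\alpha>3/2$.

\section{Conclusions}

We determined the single-query complexity of finding stationary points with heavy-tailed noise and smooth samples. Smoothness of the samples helps even though the algorithm never sees one sample at two points, because it limits how fast the contribution of rare events can change. Updating each range of magnitudes at its own rate turns this into an optimal method. For additive noise and for almost surely smooth samples, the whole price of heavy tails is one mean estimation.

Some questions remain. We have not determined the power of the logarithm on the curve $\alpha(2-1/q)=2$. Our guarantees hold in expectation, and the algorithm uses the values of $\alpha$, $q$, $\sigma$, $L$, and $\Delta$. It would be useful to know whether the same rates can be reached without this knowledge, and with an optimal dependence on a confidence level.

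\section*{Appendix}

\subsection*{Proof of Proposition 1}

The bound on $Y_t-Y_s$ follows from Eq.\,\ref{e3}, since $L|x_{t+1}-x_t|\le h$ and $|\beta_{t+1}-\beta_t|\le2h$.

Let $\delta_t=\beta_t-\nabla f(x_t)$ and $v=\delta_{t+1}-\delta_t$, so that $|v|\le3h$. Apply Eq.\,\ref{e4} to the vectors $-\delta_t$ and $g(x_t,\omega_t)-\beta_t$, whose difference is the noise. Given the past, the mean of $\langle\delta_t,v\rangle$ is at most $2h(2\sigma-|\delta_t|)+h|\delta_t|$. Moreover,
\[
|\delta_{t+1}|-|\delta_t|\le\frac{\langle\delta_t,v\rangle}{|\delta_t|}+\frac{|v|^2}{2|\delta_t|}.
\]
If $|\delta_t|\ge20\sigma$, the conditional mean of this increment is at most $-h+h/5+9h/40\le-h/2$, where we used $h\le\sigma$. The increment lies in $[-3h,3h]$. Put $V_t=e^{|\delta_t|/(18h)}$. Using Hoeffding's lemma when $|\delta_t|\ge20\sigma$, and $|\delta_{t+1}|\le23\sigma$ otherwise, we get
\[
\E[V_{t+1}\mid\text{past}]\le e^{-1/72}V_t+e^{23\sigma/(18h)} .
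\]
With $r=\max\{|\delta_0|,23\sigma\}$, iteration gives $\E[e^{(|\delta_t|-r)/(18h)}\mid\delta_0]\le74$. Since $x_+^2\le2e^x$, it follows that $\|(|\delta_t|-r)_+\|_2\le18\sqrt{148}\,h\le3\sigma$, because $h\le\sigma/104$. Finally $\|\delta_0\|_\alpha\le\sigma$, so $\|\delta_t\|_\alpha\le27\sigma$ and $\|Y_t\|_\alpha\le28\sigma$. $\ \Box$

\subsection*{Proof of Proposition 3}

In this proof constants depend only on $A$. Write $x=(z,y)\in\R\times\R^{d-1}$, and think of $z$ as time.

\paragraph{Wells.} Let $e(s)=\exp(-1/s)$ for $s>0$ and $e(s)=0$ otherwise. Define
\[
\vartheta(s)=\frac{e(s-1/4)}{e(s-1/4)+e(3/4-s)},\qquad \phi(y)=1-\vartheta(|y|^2).
\]
The smooth step $\vartheta$ equals $0$ for $s\le1/4$, equals $1$ for $s\ge3/4$, and satisfies $\vartheta'\ge\vartheta(1-\vartheta)$. Thus $\phi$ is radially nonincreasing, equals $1$ for $|y|\le1/2$, vanishes for $|y|\ge\sqrt3/2$, and satisfies
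\begin{equation}
\label{a1}
|\nabla\phi|\ge\phi(1-\phi).
\end{equation}
A well with center $\gamma$, radius $\rho$, and depth $a$ is the function $-a\phi((y-\gamma)/\rho)$. Its \emph{ball} is $\{|y-\gamma|\le\rho\}$ and its \emph{floor} is $\{|y-\gamma|\le\rho/2\}$.

\paragraph{The tree.} Let $r_0=2^{40}$, $r_{k+1}=r_k^{5/4}$ for $k\ge0$, and $r_{-1}=r_0$. Put $B_k=\lceil2r_{k+1}/r_k\rceil$ and $\Lambda_k=B_1\cdots B_k$, with $\Lambda_0=1$. Then
\begin{equation}
\label{a2}
2^kr_{k+1}/r_1\le\Lambda_k\le3^kr_{k+1},\qquad \Lambda_{k+1}\le Cr_{k-1}^2,
\end{equation}
where the last bound uses $(5/4)^3<2$. Let $K$ be the largest integer with $2\Lambda_K\le U$. Consider an ordered tree whose root has level $K+1$ and $\lfloor U/\Lambda_K\rfloor\ge2$ children. Nodes of level $1\le k\le K$ have $B_k$ children, and nodes of level $0$ are leaves. The number of leaves lies in $[U/2,U]$ and is less than $2\Lambda_{K+1}$.

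Give each node $v$ other than the root an independent vector $u_v$, uniform in the unit ball of $\R^{d-1}$. The root has position $0$, and a node of level $k$ has position
\[
y_v=y_{\mathrm{parent}(v)}+r_{k+1}u_v/8 .
\]
All descendants of a node $v$ of level $k$ lie within $r_k/4$ of $y_v$.

\paragraph{The function.} At each time there is one \emph{active} well $(\gamma,\rho,a)$ and a collection of wells with fixed centers and radii, which we call \emph{rooms}. At time $0$ there are no rooms and $(\gamma,\rho,a)=(0,r_K,r_{K+1})$. The sum of all depths at time $z$ is $r_{K+1}+2z$, which determines $a$ from the depths of the rooms. We visit the children of the root in order. The visit of a node $v$ of level $k$ has the following stages.
\begin{enumerate}
\item Move $(\gamma,\rho)$ to $(y_v,r_k)$. If $k=0$, the visit ends here.
\item Instantly split the active well into a room $(y_v,r_k,D_v)$ with $D_v=a-r_k$ and an active well $(y_v,r_k,r_k)$.
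\item Move $\rho$ to $r_{k-1}$.
\item Visit the children of $v$ in order.
\item Move $\rho$ to $r_{k-1}$.
\item Move $D_v$ to $0$, and delete the room.
\end{enumerate}
Each move lasts $r_{k+1}$. A move that starts at $z_0$ interpolates between the old and new values with weight $\vartheta((z-z_0)/r_{k+1})$. Centers, radii, and room depths are otherwise constant. Only the centers are random. Let $Z$ be the end of the last visit. For $0\le z\le Z$ define
\[
F_0(z,y)=z-\sum_{\text{rooms }v}D_v\,\phi_v-a\,\phi_*,
\]
where $\phi_v=\phi((y-y_v)/r_k)$ for $v$ of level $k$, and $\phi_*=\phi((y-\gamma)/\rho)$. Moves are constant near their endpoints and splitting preserves the sum, so $F_0$ is smooth.

Outside $[0,Z]$ there are no rooms. We freeze $\gamma$ and $\rho$ and set $a=r_{K+1}+2\zeta(z)$, where $\zeta(z)=z(1-\vartheta(-z))$ for $z\le0$ and $\zeta(z)=Z+(z-Z)(1-\vartheta(z-Z))$ for $z\ge Z$. We take $F_0=2\zeta(z)-z-a\phi_*$ for $z\le0$, and $F_0=z-a\phi_*$ for $z\ge Z$. This extension is smooth. Finally,
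\[
F(z,y)=F_0(z,y)+c_1\sqrt{1+|y|^2},
\]
with a constant $c_1\in(0,1]$ chosen below.

\paragraph{The gap.} The duration $t_k$ of a visit of level $k$ satisfies $t_0=r_1$ and $t_k=B_kt_{k-1}+4r_{k+1}$. By Eq.\,\ref{a2}, $r_1\Lambda_k\le t_k\le5r_1\Lambda_k$, and hence $Z\le CU$. Since $F\ge-r_{K+1}-2Z-4$ and $F(0)=-r_{K+1}+c_1$, the gap is at most $CU$.

\paragraph{Positions and sizes of the wells.} The ball of each room lies in the floor of all older rooms, because $r_k/4+r_{k-1}<r_k/2$. For the same reason, the ball of the active well lies in the floor of every room, with one exception. In stage 3 it is instead concentric with the newest room, whose depth is then constant.

Consider a move belonging to a node of level $k$. Then $r_{k-1}\le\rho\le r_k\le a$. The active depth plus the depth of the node's own room, if present, equals $r_{k+1}$ plus twice the time since its parent's split (since time $0$ if $k=K$). Both depths are thus at most $C\Lambda_{k+1}\le Cr_{k-1}^2$. The center and the radius change by at most $r_{k+1}$ during the move. We claim that
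\begin{equation}
\label{a3}
\rho\le a\le C\rho^2,\quad |\gamma'|+|\rho'|\le C,\quad |\gamma''|+|\rho''|\le\frac C\rho,\quad |a''|\le C,\quad 2\le a'\le\frac{Ca}{\rho}.
\end{equation}
All of these follow from the preceding bounds, except the upper bound on $a'$ in stage 6. There $\rho=r_{k-1}$, $a\ge2B_kt_{k-1}\ge\Lambda_k$, and
\[
a'-2=-D_v'\le\frac{C\Lambda_{k+1}}{r_{k+1}}\le\frac{C\Lambda_kr_{k+2}}{r_{k+1}^2}=C\Lambda_kr_{k-1}^{-75/64}\le\frac{Ca}{\rho}.
\]

\paragraph{Smoothness.} On the ball of the active well, the first and second derivatives of $(y-\gamma)/\rho$ are $O(1/\rho)$ and $O(1/\rho^2)$. The Hessian of $a\phi_*$ is therefore $O(a/\rho^2+|a'|/\rho+|a''|)=O(1)$, also outside $[0,Z]$. A room of level $k$ has Hessian $O(D_v/r_k^2+|D_v'|/r_k+|D_v''|)=O(1)$. At any point, at most one room has a bump $\phi_v$ that is not locally constant, and at most one has a changing depth. Hence $\nabla F$ is $C$-Lipschitz.

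\paragraph{Points with small gradient.} Let $0\le z\le Z$ and $H=a|\nabla_y\phi_*|$. Where $H>0$, the $y$-gradient of each room either vanishes or points in the same direction as that of the active well. Thus $|\nabla_yF_0|\ge H$. By Eq.\,\ref{a3},
\[
|\partial_zF_0-X|\le CH,\qquad\text{where } X=1-\sum_vD_v'\phi_v-a'\phi_* .
\]
If $\phi_*=0$, then $X\ge1$ because $D_v'\le0$. If $\phi_*>0$, a room with changing depth has $\phi_v=1$, and so $X=-1+a'(1-\phi_*)$. For $\phi_*\le1/4$ this is at least $1/2$. For $\phi_*>1/4$, Eqs.\,\ref{a1} and \ref{a3} give $a'(1-\phi_*)\le CH$. In every case $|\partial_zF_0|\ge1/2-CH$. Together with $|\nabla_yF_0|\ge H$, this bounds $|\nabla F_0|$ below by a constant, which we take to be $2c_1$. Then $|\nabla F|\ge c_1$ for $0\le z\le Z$.

Let $z\le0$. If $|y|\le r_K/2$, then $\partial_zF=-1$. Otherwise the $y$-gradients of both terms of $F$ point away from the origin, and $|\nabla_yF|\ge c_1/2$. For $z\ge Z$ we have $\partial_zF=1$ outside the active ball. With $c_A=c_1/2$ we conclude that
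\begin{equation}
\label{a4}
|\nabla F(z,y)|<c_A\quad\Longrightarrow\quad|y-\gamma(Z)|\le r_K .
\end{equation}

\paragraph{Checkpoints.} Let $I$ be the set of leaves such that neither the leaf nor any of its ancestors is a last child. They form a fraction at least $\frac12\prod_k(1-1/B_k)\ge\frac14$ of the leaves, so $|I|\ge U/8$. Fix $i\in I$, and let $z_i$ be the end of its visit. Let $\mathcal F_i$ be generated by the vectors $u_v$ of the nodes whose visits start before $z_i$. Call the other vectors \emph{hidden}. We use the following volume bound. Suppose that the center of a ball of radius $R$ is $su_v$ plus a function of the other vectors, with $u_v$ hidden. Then, given $\mathcal F_i$, the ball contains a fixed point with probability at most $(R/s)^{d-1}$.

The point $\gamma(Z)$ is the position of the last leaf. It contains the term $r_{K+1}u_v/8$, where $v$ is the last child of the root and $u_v$ is hidden. By Eq.\,\ref{a4}, the probability in iii) is at most $8r_K/r_{K+1}\le2^{-7}$. This proves iii).

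For $z\le z_i$, put $G_i=\nabla F$ and $\psi_i=0$. For $z>z_i$, obtain $G_i$ from the formula for $\nabla F$ by omitting the active well and all rooms that do not belong to ancestors of $i$. This field is $\mathcal F_i$-measurable. Let $v_k$ be the ancestor of $i$ of level $k$. Given $z>z_i$, let $k=k_i(z)\ge1$ be the least level such that the visit of $v_k$ has not ended before $z$. The visit of the root never ends.

For $k\ge2$, all omitted wells lie in one ball, and there are three cases.
\begin{enumerate}
\item[a)] A later child $w$ of $v_k$ is being visited, past its stage 1. The ball has radius $r_{k-1}$ and center $y_w$, which contains the hidden term $r_ku_w/8$.
\item[b)] All children of $v_k$ have been visited. The ball is that of the active well, with radius at most $r_{k-1}$. Its center contains the hidden term $r_ku_w/8$, where $w$ is the last child of $v_k$.
\item[c)] A later child $w$ is in stage 1, with interpolation weight $s\in[0,1]$. The active ball has radius $(1-s)r_{k-2}+sr_{k-1}$. Its center contains the terms $sr_ku_w/8$ and $(1-s)r_{k-1}u_{w'}/8$, where $w'$ is the last child of the sibling preceding $w$. Both vectors are hidden. If that sibling is $v_{k-1}$, this holds for $u_{w'}$ because $i\in I$. We use the term with the larger coefficient.
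\end{enumerate}
In each case the volume bound gives
\[
\Pr\big(\nabla F(x)\ne G_i(x)\mid\mathcal F_i\big)\le\Big(\frac{8r_{k-2}}{r_{k-1}}+\frac{8r_{k-1}}{r_k}\Big)^{d-1}\le r_{k-2}^{-(d-1)/8}=:\pi_k .
\]
For $k=1$ we use the trivial bound $\pi_1=1$.

Where $\nabla F(x)\ne G_i(x)$, the point lies in the floor of every retained room. Among these rooms, only that of $v_k$ can have a changing depth. The depth bounds above then show that $|\nabla F(x)|$ and $|G_i(x)|$ are at most $C\Lambda_{k+1}$. Thus ii) holds with the deterministic weight $\psi_i(x)=C\Lambda_{k+1}^A\pi_k$, where $k=k_i(z)$.

For fixed $z$, the leaves with $k_i(z)=k$ descend from a single node of level $k$, so there are at most $2\Lambda_k$ of them. For $k\ge2$, Eq.\,\ref{a2} gives $\Lambda_{k+1}\le Cr_{k-2}^{5/2}$. Since $(d-1)/8\ge\frac52(A+1)+1$,
\[
\sum_{i\in I}\psi_i(x)\le C\sum_{k\ge1}\Lambda_{k+1}^{A+1}\pi_k\le C+C\sum_{k\ge2}r_{k-2}^{-1}\le C .
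\]
This proves i). $\ \Box$

\subsection*{Proof of Proposition 4}

Let the algorithm query $x_1,\dots,x_N$. By i), some $i\in I$ has $\E\sum_t\psi_i(x_t)\le8C_AN/U$. Fix this $i$, and put $R=80C_AN/U$. Modify the algorithm so that it stops and returns $0$ just before any query that would bring $\sum_t\psi_i(x_t)$ above $R$. By Markov's inequality, this changes the output with probability at most $1/10$.

Let $\mathbb Q$ be the joint law of the random vectors defining $F$ and the run of the modified algorithm. Let $\mathbb P$ be the corresponding law when a query $x$ is answered from $P_{G_i(x)}$. Under $\mathbb P$, the run is conditionally independent of $F$ given $\mathcal F_i$. By iii), the event $|\nabla F(\hat x)|<c_A$ therefore has $\mathbb P$-probability at most $1/100$. Let $\eta_t=\Hel(P_{\nabla F(x_t)},P_{G_i(x_t)})$, with $\eta_t=0$ after stopping. It vanishes when the two fields agree at $x_t$. Conditional independence, ii), and Eq.\,\ref{e11} give
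\[
\delta:=\E_{\mathbb P}\sum_t\eta_t\le\frac1n\,\E_{\mathbb P}\sum_t\psi_i(x_t)\le\frac Rn ,
\]
where the second sum runs over the queries actually made.

It remains to compare $\mathbb P$ and $\mathbb Q$. This is a standard subadditivity property of the Hellinger distance, and we include its proof. Take the density of the absolutely continuous part of $P_{\nabla F(x_t)}$ with respect to $P_{G_i(x_t)}$, evaluated at answer $t$. Write its square root as $1-e_t$, with $e_t=0$ after stopping. Under $\mathbb P$, given the vectors defining $F$ and the run up to query $t$, we have $\E e_t=\eta_t$ and $\E e_t^2\le2\eta_t$. Hence
\[
\E_{\mathbb P}\sum_te_t^2\le2\delta,\qquad
\E_{\mathbb P}\Big|\sum_te_t\Big|\le\delta+\sqrt{2\delta},\qquad
\mathbb P\big(\max_te_t>1/2\big)\le8\delta .
\]
If all $e_t\le1/2$, then $\log(1-e_t)\ge-e_t-e_t^2$, and so $1-\prod_t(1-e_t)^2\le2\sum_t(e_t+e_t^2)$. As $d\mathbb Q\ge\prod_t(1-e_t)^2\,d\mathbb P$, the total variation distance is at most
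\[
\E_{\mathbb P}\Big(1-\prod_t(1-e_t)^2\Big)_+\le14\delta+2\sqrt{2\delta}.
\]
Take $c'_A=1/(16000\,C_A)$. Then $\delta\le1/200$, and this distance is at most $0.27$. The original algorithm thus has $|\nabla F(\hat x)|<c_A$ with probability at most $0.1+0.27+0.01<1/2$. $\ \Box$

\end{document}
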